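# Instance-Optimal Assembly of Anchored Contigs from Error-Free Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Genome assembly is NP-hard in its usual formulations, and repeats may leave parts of a genome undetermined. We ask how many reads a polynomial-time algorithm needs, compared with the best possible method for the same genome.

In our model, error-free reads of one length $l$ are sampled uniformly, at a known Poisson rate, from one strand of an *arbitrary* string of length at most $n$. A substring is *anchored* if it contains a piece of length at most $l/2$ that is unique in the genome. The whole genome counts as anchored.

We give a polynomial-time algorithm with the following guarantee, which holds with probability at least $1-1/n$. It outputs only true substrings, and its outputs contain every anchored substring that any test can certify with error $1/n$ at a rate smaller by an absolute constant factor. The test may use unlimited computation and may be designed for that genome and that substring. For error $\delta$ the factor is $O(1+\log n/\log(1/\delta))$, and this dependence cannot be improved in general.

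We also show that if a genome is the unique shortest superstring of its reads with probability at least $1/2$, then a constant factor more reads suffice to recover it in polynomial time.

**Key words:** DNA sequencing, instance optimality, safe contigs, string learning, shortest common superstring.

## 1 Introduction

A sequencing experiment produces short fragments, called *reads*, from unknown places in a long DNA molecule. An assembler joins them into longer strings, called *contigs*, which it claims are present in the molecule. The natural optimization problems behind this step are NP-hard [6, 10], and yet assemblers work.

Jiang and Li [7] proposed a theory of sequencing that assumes nothing about the molecule. They proved that a short superstring of the reads correctly answers most substring queries of about the read length. Their paper leaves two questions.

(a) Which queries *longer* than the reads can be answered, and from how many reads?

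(b) When a shortest superstring does identify the molecule, how much is lost by being unable to compute it?

Later work has followed three lines. Approximation ratios for superstrings have fallen from 3 [2] to 2 [13], but an approximate superstring need not be the genome.

The information-theoretic line begins with the coverage bound of [8] and the threshold for random genomes in [11]. For arbitrary repeat patterns, Bresler, Bresler and Tse [3] gave necessary conditions for complete reconstruction and an efficient algorithm under stronger conditions; see also [16]. They found the two sets of conditions numerically close on several real genomes. However, the sufficient conditions fail at every sampling rate if a triple repeat is longer than a read, and they do not address genomes that can be recovered only in part. Partial assembly is studied in [15] through a distortion measure on graphs.

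The third line finds all walks that are *safe* in a given assembly graph [4, 12, 17]. Closest to us, Bankevich [1] computes the optimal contigs that contain a unique read, given intervals for the multiplicities. Such results are complete relative to the graph and constraints supplied. They do not exclude a method that extracts more from the random sample itself.

We compare one algorithm with all methods, separately for every genome and every anchored query. For a genome $s$ and a substring $w$ we define a *margin* $\kappa(s,w)$. Certifying $w$ with error $\delta$ requires sampling rate $\Omega(\log(1/\delta)/\kappa)$. Our algorithm certifies every anchored $w$ at rate $O(\log(n/\delta)/\kappa)$, without knowing $s$, $w$ or $\kappa$. The bounds match when $\delta\le 1/n$. For error-free uniform reads at a known rate, this answers (a) for the presence of anchored strings of any length. We know of no earlier guarantee of this kind, even for complete reconstruction.

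The main step is to show that every hesitation of the algorithm is justified. Whenever it stops extending a contig, a single rearrangement or deletion produces a genome that lacks the extension and has almost the same distribution of reads.

For (b), we show that the loss is at most a constant factor in the number of reads, even at constant success probability. Evidence from statistical physics that practical instances are easy appears in [5].

Section 2 gives the model and the lower bound. Section 3 presents the main algorithm, and Section 4 treats shortest superstrings. Section 5 discusses limitations.

## 2 Modeling the Sequencing of an Arbitrary Genome

### 2.1 Reads, Queries and Tests

Fix integers $n\ge l\ge2$ and a number $0<\delta\le1/8$. A *genome* is a nonempty string $s$ over $\Sigma=\{A,C,G,T\}$ with $|s|\le n$. As in [7, Section 3.1], reads may be cut short by the ends of the molecule. We express this by padding $s$ with distinct, known *sentinels*:

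$$S=\triangleleft_1\cdots\triangleleft_{l-1}\;s\;\triangleright_1\cdots\triangleright_{l-1}.$$

A *window* is an interval of $l$ positions of $S$. In a sample *at rate* $\lambda$, each window independently contributes a Poisson number of reads with mean $\lambda$. Only the multiset of strings read is observed. We denote its distribution by $P_s$.

**Notation:** A string *occurs in* $s$ if it is a substring of $S$, and $m_s(u)$ is the number of its occurrences. A $q$-*mer* is a string of length $q$. For genomes $s,t$, let

$$H^2(s,t)=\sum_{|u|=l}\left(\sqrt{m_s(u)}-\sqrt{m_t(u)}\right)^2\le\sum_{|u|=l}|m_s(u)-m_t(u)|.$$

**Definition 1** *A string $w$ is* anchored *in $s$ if it occurs in $s$, contains a letter of $\Sigma$, and has a substring $u$ with $|u|\le l/2$ and $m_s(u)=1$.*

The rest of $w$ may consist of arbitrary repeats. The whole string $S$ is anchored by a sentinel.

**Definition 2** *Let $w$ occur in $s$. A $\delta$-*test *for $(s,w)$ is a possibly randomized rule that accepts a sample from $s$ with probability at least $1-\delta$. For every genome $t$ with $|t|\le|s|$ in which $w$ does not occur, it must accept a sample from $t$ with probability at most $\delta$.*

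A test may depend on $s$ and $w$, and its running time is unrestricted. Any assembler that rarely reports a false string, and reliably reports $w$ on the genome $s$, supplies such a test. Comparison with tests tailored to one instance is familiar from identity testing [19].

### 2.2 A Lower Bound for Every Method

The *margin* of an anchored string is

$$\kappa(s,w)=\min\{H^2(s,t): |t|\le|s|,\ w\text{ does not occur in }t\}.$$

**Lemma 1** *If $w$ is anchored in $s$, then $\kappa(s,w)\le3l$. If a $\delta$-test for $(s,w)$ exists at rate $\lambda$, then $\lambda\kappa(s,w)\ge\ln(1/(4\delta))$.*

Proof. Let $u$ be as in Definition 1. If $u$ contains a sentinel, change one letter of $\Sigma$ in the occurrence of $w$. Otherwise overwrite $u$ by $c^{|u|}$, where $c$ differs from the first and last letters of $u$. A new occurrence of $u$ would have to begin or end in this block, which is impossible. In either case $w$ disappears and at most $3l/2$ windows change. This proves the first claim.

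The second claim is the standard two-point bound. Let $t$ attain the margin. The counts of different $l$-mers are independent Poisson variables, so

$$\sum_\omega\sqrt{P_s(\omega)P_t(\omega)}=e^{-\lambda H^2(s,t)/2}.$$

Apply Cauchy–Schwarz separately to the accepted and the rejected outcomes. It bounds the left side by $2\sqrt\delta$. □

## 3 Answering Long Queries Efficiently

### 3.1 The Graph and Its Loops

Let $\Lambda$ be the sampling rate available to our algorithm. Put

$$h=\frac{1000\ln(n/\delta)}{\Lambda},\qquad g=\lceil h\rceil,\qquad q=l-g+1.$$

If $h>l/2$, the algorithm outputs nothing. Otherwise $q>l/2$ and $q\ge2$.

Let $G$ be the de Bruijn graph whose vertices are the $(q-1)$-mers of $S$ and whose edges are its $q$-mers. Edge $e$ has multiplicity $m(e)=m_s(e)$. Add a dummy edge of multiplicity 1 from the last vertex of $S$ to the first.

A *circuit* is a closed walk that uses each edge $e$ exactly $m(e)$ times. Copies of the same edge are not distinguished. The string $S$ gives one circuit, $W$. Conversely, every circuit, opened at the dummy edge, spells a padded genome of length $|s|$. Its windows are the subwalks of $g$ edges that avoid the dummy edge.

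A *loop* is a simple directed cycle $A$ with two properties. All its edges have multiplicity at least 2. Exactly one other edge ends on $A$, and that edge has multiplicity 1.

The circuit $W$ therefore visits a loop in one uninterrupted stretch. Suppose $A$ has $p$ edges, of which $r<p$ lie on the arc from its entry vertex to its exit vertex. The stretch has $zp+r$ edges for some $z\ge2$. For $e\in A$ we have

$$m(e)=z+\iota(e),$$

where $\iota(e)$ is 1 on that arc and 0 elsewhere.

Each loop is a connected component of the subgraph formed by edges of multiplicity at least 2. Thus the values $\min(m(e),3)$ determine all loops, together with $p$, $r$ and $\iota$. Only the number of turns $z$ remains unknown. We estimate it from read depth, a standard source of copy numbers [9].

### 3.2 The Algorithm

Step (3b) below is Fleury's rule for Eulerian circuits, applied only when it leaves a single choice.

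**Anchor-Walk:** Input: the reads, $l$, $n$, $\delta$ and $\Lambda$.

(1) For each $q$-mer $e$ in the reads, let $X(e)$ be the sum, over reads, of the number of occurrences of $e$ in the read, capped at 3 per read. Round $X(e)/(\Lambda g)$ to the nearest integer and cap it at 3 to obtain $\hat m(e)$. Set $\hat m=1$ on the dummy edge and on the edges consisting of sentinels only. Form the graph of edges with $\hat m>0$.

(2) Find the loops. For a loop $A$, let $Y_A$ count the reads whose first $q$ letters form an edge of $A$. Call an integer $y\ge2$ *plausible* for $A$ if

$$\left|\sqrt{yp+r}-\sqrt{Y_A/\Lambda}\right|\le\sqrt h.$$

(3) For each non-dummy edge $e_0$ with $\hat m(e_0)=1$, start a walk $C=e_0$. Write $c(e)$ for the number of uses of $e$ in $C$. Repeat the following until $C$ reaches the last vertex, for at most $n+2l$ steps.

&emsp;(3a) Decide which edges are *live*, meaning that $m(e)>c(e)$. If $c(e)\le2$, use $\hat m(e)$. If $c(e)\ge3$, decide only if $e$ is on a loop and all plausible numbers of turns give the same answer. If some edge is undecided, stop this walk.

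&emsp;(3b) Let $v$ be the end of $C$. If exactly one live edge leaves $v$, append it. Otherwise consider the live edges leaving $v$ from whose heads $v$ can be reached along live edges. If there is exactly one, append it. If not, stop this walk.

(4) Extend each $e_0$ to the left by the same procedure in the reversed graph, and output the string spelled by the two extensions together. Also output every non-dummy edge.

**Theorem 2** ***Anchor-Walk*** *runs in time polynomial in $n$ and the size of its input. For every genome $s$, with probability at least $1-\delta$, both of the following hold.*

*(i) Every output occurs in $s$.*

*(ii) Every anchored $w$ with $\Lambda\kappa(s,w)\ge C_0\ln(n/\delta)$ is a substring of an output.*

*Here $C_0$ is an absolute constant; $C_0=5\cdot10^5$ suffices.*

Proof. The running time is clear. We first isolate the only use of probability.

**Lemma 3** *With probability at least $1-\delta$, we have $\hat m(e)=\min(m(e),3)$ for all $e$, and the true number of turns is plausible for every loop.*

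Proof. An absent $q$-mer is never observed. Each occurrence of a $q$-mer containing a letter of $\Sigma$ lies in exactly $g$ windows. Hence $X(e)$ has mean $\Lambda g\,m(e)$ if $m(e)\le3$, and mean at least $3\Lambda g$ otherwise. The estimate is correct whenever $X(e)$ is within a factor $1\pm1/7$ of its mean. Since $X(e)/3$ is a Poisson sum of terms in $[0,1]$, the Chernoff bound gives failure probability at most

$$2e^{-\Lambda g/441}\le2(\delta/n)^2.$$

For a loop of $G$, the count $Y_A$ is Poisson with mean $\Lambda(zp+r)$. A Poisson variable $Y$ with mean $\mu$ satisfies

$$\Pr(|\sqrt Y-\sqrt\mu|>x)\le2e^{-x^2},$$

because its Chernoff exponent $\mu-y+y\ln(y/\mu)$ is at least $(\sqrt y-\sqrt\mu)^2$. So $z$ is implausible with probability at most $2e^{-\Lambda h}\le2(\delta/n)^2$.

There are at most $2n$ edges to estimate and at most $n$ loops. The total failure probability is at most $6\delta^2/n\le\delta$. □

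Assume this event from now on. Then the algorithm finds $G$, and every decision in (3a) is correct. Write all circuits starting from $e_0$.

We claim that $C$ is *forced*, meaning that every circuit begins with $C$. The next edge of a circuit beginning with $C$ must be live. If another live edge leaves $v$, the circuit must later return to $v$ along live edges. So any edge appended in (3b) is the only possibility, and the claim follows by induction. The same holds to the left. Since $e_0$ occurs once, (i) follows.

The next three lemmas explain why a walk can stop. The first shows that high multiplicities need to be estimated only on loops.

**Lemma 4** *If a forced walk $C$ uses an edge $e$ at least three times, then $e$ lies on a loop.*

Proof. Let $t_1<t_2<t_3$ be the first three positions of $e$ in $W$. Let $X$ and $Y$ be the closed walks occupying $[t_1,t_2)$ and $[t_2,t_3)$. Exchanging them gives a circuit, so $XY=YX$ because $C$ is forced. Each of them contains $e$ only as its first edge. Hence $X=Y$.

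Suppose $X$ is not a simple cycle. Then it has a nonempty closed subwalk that avoids its first edge. Move this subwalk from $X$ to the corresponding vertex of $Y$. The second occurrence of $e$ now comes before $t_2$, which contradicts forcedness. Thus $X$ is a simple cycle $A$, of length $p$ say.

Extend $XY$ to a maximal stretch of edges of $A$ in $W$. It contains at least two full turns. Suppose that $W$ visits a vertex of $A$ outside this stretch. Remove all full turns from the stretch and insert them at that visit.

If the visit is later, the new circuit leaves $A$ before position $t_1+p$, whereas $C$ stays on $A$ through $t_3$. This is impossible. If the visit is earlier, forcedness implies that $C$ itself makes two full turns starting there. These turns contain the first two occurrences of $e$, so the visit belongs to the maximal stretch after all.

Therefore the vertices of $A$ are visited only during the stretch. Exactly one other edge ends on $A$, and it is used once. □

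**Lemma 5** *If a walk stops in (3a), there is a genome $t$ with $|t|<|s|$ and $H^2(s,t)\le404h$ in which the string spelled by $C$ does not occur.*

Proof. Let $e$ be undecided. Then $c(e)\ge3$, and $e$ lies on a loop by Lemma 4. Put

$$y=c(e)-\iota(e)\ge2,\qquad \phi(x)=\sqrt{xp+r}.$$

The plausible integers form an interval. Since $e$ is undecided, this interval contains both $y$ and $y+1$. It also contains the true value $z\ge y$. Hence $\phi(z)-\phi(y)$ and $\phi(y+1)-\phi(y)$ are each at most $2\sqrt h$.

We have $\phi(x+1)-\phi(x)=p/(\phi(x+1)+\phi(x))$, and $\phi(x+1)\le\sqrt2\,\phi(x)$ for $x\ge1$. It follows that $\phi(y)-\phi(y-1)\le2\sqrt{2h}$.

Obtain $t$ by deleting $j=z-y+1$ turns of the loop. Then $m_t(e)=c(e)-1$, so the string spelled by $C$ does not occur in $t$. The lengths $L=zp+r$ and $L'=L-jp$ of the old and new stretches satisfy

$$\sqrt L-\sqrt{L'}\le5\sqrt h. \tag{1}$$

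We may bound $H^2$ separately on classes of windows, since

$$(\sqrt{a+b}-\sqrt{a'+b'})^2\le(\sqrt a-\sqrt{a'})^2+(\sqrt b-\sqrt{b'})^2.$$

Write $d=g-1\le h$. Windows with no edge in the stretch are common to $s$ and $t$. At most $2d$ windows of each genome lie partly in the stretch, and these contribute at most $4h$.

It remains to treat the windows inside the stretch. If $L'<2d$, then (1) gives $L\le42h$, and they contribute at most $L+L'\le44h$.

Suppose $L'\ge2d$. Group the $L-d$ inside windows of $s$ by their first edge. Each of the $p$ groups consists of equal strings and loses exactly $j$ members in $t$. The size $a$ of a group satisfies

$$a\ge\max\left(1,\left\lfloor\frac{L-d}{p}\right\rfloor\right)\ge\frac{L}{4p}.$$

The group contributes at most $j^2/a$. By (1), the total is at most

$$\frac{4j^2p^2}{L}=\frac{4(L-L')^2}{L}\le16(\sqrt L-\sqrt{L'})^2\le400h. \qquad\square$$

The next lemma uses the transposition of Ukkonen [18] and Pevzner [14]. What matters here is that one transposition suffices.

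**Lemma 6** *If a walk stops in (3b), there is a genome $t$ with the same $q$-mer counts as $s$ and with $H^2(s,t)\le8h$, whose circuit begins with $C$ and then takes a different edge from $W$.*

Proof. At least two live edges leave $v$, and the true next edge leads back to $v$. Since the walk stopped, another live edge $e'$ leaving $v$ also leads back to $v$ along live edges.

Write $W=CXY$, where $Y$ starts at the first use of $e'$ after $C$. Then $X$ is a nonempty closed walk at $v$. Follow a live path from the head of $e'$ to $v$ until it first meets a vertex $x$ of $X$. Either $x$ is the head of $e'$, or it is entered by an edge that is not in $X$ and hence is in $Y$. In both cases $Y=Y_1Y_2$, where $Y_1$ is nonempty and ends at $x$.

Split $X=X_1X_2$ at $x$. Then

$$C\,Y_1X_2X_1Y_2$$

is a circuit that continues $C$ by $e'$. Let $t$ be its genome. The two circuits differ at four junctions, and each junction is crossed by at most $g-1$ windows of either genome. Thus $H^2(s,t)\le8(g-1)\le8h$. □

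We can now prove (ii). Its hypothesis gives $\kappa(s,w)>404h$, so $h\le l/2$ by Lemma 1. If $|w|\le q$, then $w$ is contained in an edge, which is output.

Otherwise $w$ contains a $q$-mer $e_0$ that includes its unique piece. Thus $m(e_0)=1$. Suppose that the walk from $e_0$ stops before the right end of $w$. If it stops in (3a), the genome of Lemma 5 lacks a substring of $w$. If it stops in (3b), the genome of Lemma 6 has a single occurrence of $e_0$, and the continuation of that occurrence disagrees with $w$.

In both cases $\kappa(s,w)\le404h$, a contradiction. The left end is symmetric, so the output for $e_0$ contains $w$. □

Combining Theorem 2 with Lemma 1 gives instance optimality.

**Corollary 7** *There is an absolute constant $C_1$ with the following property. For any genome $s$ and any $\lambda>0$, run* ***Anchor-Walk*** *at a rate*

$$\Lambda\ge C_1\lambda\left(1+\frac{\ln n}{\ln(1/\delta)}\right).$$

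*With probability at least $1-\delta$, all outputs occur in $s$, and every anchored $w$ that has a $\delta$-test at rate $\lambda$ is contained in an output.*

In particular, take $\delta\le1/n$ and $w=S$. If any method can reliably identify a genome, a constant factor more reads identify it in polynomial time.

**Remark 1.** The corollary covers genomes outside the bridging conditions of [3]. Four tandem copies of a unit longer than $l$ contain a triple repeat that no read can span. If the window counts determine such a genome, its margin is positive, and **Anchor-Walk** recovers it within the factor above of the optimal rate.

**Remark 2.** Given $s$ and an anchored $w$, the margin can be approximated within a constant factor in polynomial time. Let $\kappa'$ be the minimum in its definition restricted to three operations: cutting at no more than four places and reordering, deleting one segment, or overwriting one segment by a repeated letter. There are polynomially many such genomes, and our proofs use no others. So Theorem 2 holds with $\kappa'$ in place of $\kappa$. Taking $\delta=1/(4n)$ and applying Lemma 1 gives $\kappa\le\kappa'\le4C_0\kappa$.

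### 3.3 The Logarithm Is Necessary

A test designed for one genome need not see all of it, but an assembler must. The coverage bound of [8] therefore limits every algorithm.

**Theorem 8** *Let $4\log_2n\le l\le\sqrt n$, with $n$ large. There is a family of genomes such that each member $s$ has a $\delta$-test for $(s,S)$ at rate $2\ln(1/\delta)/l$. At any rate up to $(\ln n)/(4l)$, every algorithm recovers some member with probability at most $1/4+o(1)$.*

Proof. Put $k=\lfloor l/2\rfloor$, and take the genomes of length $n$ whose $k$-mers are all distinct. A uniformly random genome is in this family with probability at least $1-n^24^{-k}=1-o(1)$.

The test for $s$ accepts when all reads occur in $s$. If $t\ne s$, consider the $(k+1)$-mer of $t$ that ends at its first disagreement with $s$. Its first $k$ letters occur only once in $s$, where they have a different successor. So this $(k+1)$-mer is absent from $s$. It lies in at least $l/2$ windows of $t$, and hence the test errs with probability at most $e^{-\lambda l/2}=\delta$.

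Now take a uniformly random genome and $\lfloor n/l\rfloor$ positions spaced $l$ apart. At the second rate, they are independently uncovered, each with probability at least $n^{-1/4}$. With probability $1-o(1)$ one of them is uncovered, and its letter can only be guessed. □

## 4 Doing Without a Shortest Superstring

When the competitor is the shortest superstring rule, the logarithm disappears even at constant success probability. Say that this rule *succeeds* if $s$ is the only genome of length at most $|s|$ in which all the reads occur.

**Theorem 9** *There are an absolute constant $C_2$ and a polynomial-time algorithm with the following property. Let $|s|\ge2$, and suppose that the shortest superstring rule succeeds with probability at least $1/2$ at rate $\lambda$. Then, for every integer $k\ge1$, the algorithm recovers $s$ with probability at least $1-2^{-k}$ at any rate $\Lambda\ge C_2k\lambda$. It is given only $l$ and the reads.*

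The bridging conditions below are those of [3], and our algorithm is a variant of their MultiBridging. The new step is Lemma 11, which derives the sufficient conditions from the necessary ones at a constant cost for every genome.

### 4.1 Bridging the Repeats

An occurrence of a string $v$ is *bridged* if some read covers it together with one letter on each side. There are $d(v)=\max(l-1-|v|,0)$ windows that do so, and they start at the $d(v)$ positions just before the occurrence. The empty string occurs at the $|s|+1$ gaps adjacent to letters of $s$.

Call $v$ *frequent* if it has at least three occurrences. Call it a *pair* if it has exactly two, with contexts $avb$ and $a'vb'$, where $a\ne a'$ and $b\ne b'$. Distinct pairs start at distinct positions. Two pairs *interleave* if their starting positions alternate. A string has $v$ *inside* it if it contains $v$ with a letter on each side.

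Regard $S$ as a set of lettered positions with successor pointers. To *switch* at a pair $v$, exchange the pointers into its two starting positions. Repeated switches produce one linear string and possibly some circular ones.

Both starting positions spell $v$. By induction on the length, a switch therefore preserves the first $|v|$ letters read from every position. It follows that the string read from a position can change only if it has $v$ inside it. Thus the switch replaces $avb,a'vb'$ by $avb',a'vb$, and preserves the occurrences of every string that does not have $v$ inside it.

Strings with $v$ inside them occur at most once, both before and after the switch. So all repeated strings keep their occurrences, and all of them except $v$ keep their contexts of one letter on each side.

**Lemma 10** *The shortest superstring rule fails if three occurrences of one string are unbridged, or if all four occurrences of two interleaved pairs are unbridged.*

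Proof. In the first case, view $S$ as a walk whose vertices are strings of length $|v|$. The three occurrences split it as $PXYQ$, where $X$ and $Y$ are closed. Each read lies in the string spelled by one of the four pieces. If $XY\ne YX$, then $PYXQ$ is another genome of the same length containing the reads. If $XY=YX$, the shorter of $X,Y$ is a prefix of the other and can be deleted.

In the second case, switch at both pairs. Since they interleave, the result is a single linear string. It differs from $S$, has the same length, and contains all the reads. □

**Lemma 11** *Under the hypothesis of Theorem 9, with probability at least $1-2^{-k}$ at rate $\Lambda$:*

*(B1) every occurrence of every frequent string is bridged;*

*(B2) among the four occurrences of any two interleaved pairs, at least one is bridged.*

Proof. The sample contains $k+1$ independent samples at rate $\lambda$. By Lemma 10, each satisfies (B2) with probability at least $1/2$. So (B2) fails with probability at most $2^{-k-1}$.

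For $0\le D\le l-1$, let $N_D$ be the number of occurrences of frequent strings of length $l-1-D$. Three occurrences of one such string are all unbridged at rate $\lambda$ with probability at least $e^{-3\lambda D}$. Lemma 10 therefore gives

$$N_D>0\ \Longrightarrow\ \lambda D>1/5. \tag{2}$$

In particular, $N_0=0$.

For $D\ge1$, group these occurrences into at least $N_D/5$ disjoint triples, each belonging to one string. The event that a triple is unbridged depends on three intervals of $D$ window starts. These meet the intervals of at most $6D$ triples, including its own. We can thus select at least $N_D/(30D)$ independent events. With probability at least $1/2$ none of them occurs, so

$$N_D\le30D\,e^{3\lambda D}. \tag{3}$$

Let $b$ be a power of two. Consider the occurrences of frequent strings $v$ with $b\le d(v)<2b$. If there are any, (2) gives $\lambda b>1/10$. Choose a maximal set of their starting positions that are pairwise at least $b$ apart, and let $K$ be its size.

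If $3b\le l-1$, each chosen position begins a block of $b$ positions counted by $N_{3b}$, because substrings of frequent strings are frequent. Then $Kb\le N_{3b}$. Otherwise $(K-1)b\le|s|<N_{l-1}$. In both cases (3) gives $K\le91e^{9\lambda b}$.

Every occurrence under consideration starts within distance $b$ of a chosen position. If it is unbridged, no read starts in the preceding $b$ positions. Partition the window starts into aligned blocks of length $\lceil b/2\rceil$. Then one of at most six blocks near the chosen position contains no read start. So (B1) fails with probability at most

$$\sum_{b:\ \lambda b>1/10}546\,e^{9\lambda b-\Lambda b/2},$$

where $b$ ranges over powers of two. For a sufficiently large absolute constant $C_2$, this is at most $2^{-k-1}$. □

### 4.2 Recovering the Genome

Proof of Theorem 9. Assume (B1) and (B2). We build sets $F_2,\ldots,F_l$, intended to be the substrings of $S$ of each length. The empty string is frequent, so the reads and the known sentinels give $F_2$.

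To form $F_{j+1}$, consider each string $v$ of length $j-1$ that has both a left and a right extension in $F_j$. Choose its two-sided extensions $avb$ by the first applicable rule.

(1) If $v$ has only one left extension or only one right extension, take all combinations.

(2) If the strings $avb$ seen in the reads account for all left and all right extensions, take exactly these.

(3) Otherwise $v$ is a pair, by (B1). If one of its contexts is seen, take it and the complementary one. If neither is seen, call $v$ *open* and choose either matching of its left and right extensions.

By (B1), rule (2) is correct for frequent strings. It is also correct for pairs. Let $\Phi$ be the set of open pairs that are matched wrongly. By induction and the properties of switches, $F_j$ is the set of $j$-mers obtained from $S$ by switching at $\Phi$. The set of open pairs does not depend on the choices made.

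By (B2), open pairs do not interleave. Switching at $\Phi$ therefore leaves $|\Phi|+1$ separate strings. Two positions belong to the same string exactly when, for each member of $\Phi$ with starts $x<x'$, both or neither lie in $[x,x')$.

We claim that different strings share no $(l-1)$-mer. By (B1), a repeated $(l-1)$-mer $y$ occurs exactly twice. Its occurrences extend to those of a pair $z$, which is too long to be bridged. By (B2), $z$ interleaves with no open pair, so its two starts belong to the same string. An open pair cannot start after the start of an occurrence of $z$ and at or before the corresponding start of $y$. Such a pair would have length at most $l-2$ and would lie inside $z$, so its two contexts would agree. Hence the two starts of $y$ also belong to the same string, which proves the claim.

The de Bruijn graph with edge set $F_l$ consequently has exactly $|\Phi|+1$ connected components. For each open pair, try the other matching, recompute $F_l$, and keep the change if the number of components falls. This makes $\Phi$ empty.

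It remains to find the multiplicities. Every vertex occurs at most twice. An edge occurs twice exactly when it ends a nonempty path that starts at a vertex of in-degree two and whose edges all leave vertices of out-degree one. Indeed, both visits to the first vertex must follow such a path. Conversely, the two uses of an edge can be traced backward until they separate.

We now know $m_s(u)$ for all $l$-mers $u$. No other genome has these counts, since otherwise the shortest superstring rule would never succeed. Any Eulerian path therefore spells $S$. All the steps take polynomial time. □

## 5 Concluding Remarks and Open Questions

In this model, computational hardness costs at most a constant factor in the number of reads needed to certify an anchored string with error $1/n$. This holds for every repeat structure. Our constants are large, and we have not tried to reduce them. We do not know whether the factor can be brought down to $1+o(1)$.

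Our optimality guarantee concerns the presence of anchored strings. A string without a unique piece can still be forced by counting. For example, a repeat may have 199 copies, of which 100 have a given left flank and 100 a given right flank. Some copy must then have both. An optimal treatment of such queries seems to require exact multiplicities outside loops. Optimal certification of absence is also open.

Finally, we have assumed one strand, one read length and no sequencing errors. **Anchor-Walk** also relies on a uniform, known sampling rate to estimate multiplicities. The two-point argument of Lemma 1 gives a lower bound in any model of reads. It would be useful to know in which other models a polynomial-time algorithm comes within a constant factor of that bound on every genome.
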